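\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}

\title{From Turnpikes to Brownian Bridges: Wasserstein Distributionally Robust Linear-Quadratic Control at the Critical Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what replaces the mean--covariance turnpike of Wasserstein-penalized minimax control at the smallest penalty that keeps the value finite on every horizon $N$. We assume an invertible state matrix, stabilizability, weights $0\prec Q_f\preceq Q$, and stationary empirical moments with nonsingular covariance. The covariance turnpike then always fails, in one of two ways. If the adversary's concavity margin stays positive, the rescaled state fluctuation converges to a pinned Gaussian diffusion, and the interior covariance has order $N^{2h-1}$. Here $h$ is the size of the largest closed-loop Jordan block on the unit circle. For $h=1$ the limit is a Brownian bridge, and we also find the limit in a penalty window of width $N^{-2}$. If the margin vanishes, the covariance has order at least $N^2$. When the Riccati sequence also has a stabilizing limit, the mean turnpike survives while the covariance grows exponentially, with an exponent that we identify. Finally, we evaluate static feedback followed by $q$ optimal terminal stages, whenever this policy is defined. Its cost gap is $\chi\log(N/q)+O(1)$, with $\chi\ge0$ explicit, in the first case with $h=1$. In the second case its cost is infinite once $N-q$ exceeds the state dimension.
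\end{abstract}

\section{Introduction}

\subsection{Background}

In Wasserstein-penalized control, an adversary replaces the empirical disturbance distribution at each stage and pays $\lambda$ times the squared transport distance. For linear systems with quadratic costs, a Riccati recursion solves this game \cite{KimYang}. A smaller penalty means a more robust design, and there is a critical value $\lambda_*$ below which long-horizon problems have infinite value. It is the counterpart of the squared optimal attenuation level in $H_\infty$ control \cite{BasarBernhard}.

The turnpike property says that long optimal trajectories stay near a static reference except in two boundary layers \cite{TrelatZuazua}. Wu and Ji \cite{WuJi} proved it for both the mean and the covariance in the penalized game. They deduced that static feedback, followed by a terminal layer of fixed length, is nearly optimal on every horizon. Their hypotheses place the penalty strictly above $\lambda_*$, and their experiments show the reference covariance rising steeply as the threshold is approached.

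Under the assumptions below, every finite-horizon problem is still well posed at $\lambda_*$ itself. This paper asks what its optimal trajectories look like, and whether a short terminal layer is still enough.

\subsection{Related work}

The closest work is \cite{WuJi}. Stochastic turnpikes are also known for discrete-time linear-quadratic control \cite{Schiessl} and for zero-sum differential games \cite{SunYong}. These results compare the optimal state with a stationary regime. In deterministic control, loss of hyperbolicity produces polynomial trajectories and linear turnpikes \cite{Trelat,Fliess}. Karuturi \cite{Karuturi} studies a mean-field game whose turnpike rate degenerates like a square root at a critical coupling.

For a deterministic disturbance attenuation problem, Mannini and Rawlings \cite{ManniniRawlings} classify systems by whether the steady-state concavity constraint is active. Our two regimes follow their distinction. Their results concern convergence of multipliers and Riccati matrices, whereas ours concern the law of the optimal state and the cost of approximate policies.

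Several tools used here are classical. These include Gramian formulas for differences of Riccati solutions \cite{Callier}, the matrix equation $X+A^\top X^{-1}A=Q$ \cite{Engwerda}, and the analysis of Riccati iterations with closed-loop eigenvalues on the unit circle \cite{deSouza,Chiang}. Chen and Georgiou \cite{ChenGeorgiou} generate bridges of linear diffusions by imposing an endpoint constraint. In our problem the endpoint is free and the terminal weight is fixed, so the pinning has to emerge from the long-horizon limit. We know of no earlier scaling limit for the optimal state at the critical penalty.

\subsection{Contributions}

All results use Assumptions~\ref{ass:data} and~\ref{ass:system}.

\begin{itemize}
\item {\it Failure of the covariance turnpike.} At $\lambda_*$ the interior covariance grows at least linearly with the horizon. We call the system \emph{resonant} if the adversary's concavity margin stays positive, and \emph{saturated} if it tends to zero.

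\item {\it Bridge limits for resonant systems.} We prove a functional central limit theorem for an arbitrary Jordan structure. When the unit-circle eigenvalues are semisimple, the limit is a Brownian bridge. In that case we also treat the penalties $\lambda_*+\kappa/N^2$, $\kappa>0$, and show that uncentered data can move the mean along a parabola of height proportional to $N^2$.

\item {\it Separation of mean and covariance for saturated systems.} When the Riccati limit exists and is stabilizing, the mean has an exponential turnpike but the covariance is exponentially large. Under a further dominant-mode condition, the rescaled fluctuation converges to a random geometric series.

\item {\it Cost of the hybrid policy.} Where the policy of \cite{WuJi} is defined, we compute its cost gap up to $O(1/q)$ for semisimple resonant systems. For saturated systems, more than $n$ stages of static feedback give infinite cost, where $n$ is the state dimension.
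\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:problem} sets up the game and summarizes the answer. Section~\ref{sec:riccati} treats the critical Riccati sequence, and Section~\ref{sec:mean} treats the mean. The limit theorems and the policy comparison are in Section~\ref{sec:limits}. Section~\ref{sec:examples} contains closed-form examples, and Section~\ref{sec:conclusion} records the cases left open. The proofs are in the appendices.

\section{Problem formulation and main result}\label{sec:problem}

\subsection{System model}

The dynamics are
\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad w_t\in\R^k .
\]
The empirical distribution $\nu_t$ at stage $t$ is uniform on $M$ samples $\widehat w_t^{(i)}$. Both players use state-feedback policies, and the adversary also sees the input. The controller minimizes, and the adversary maximizes,
\begin{equation}\label{eq:cost}
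\mathbb E\Big[x_N^\top Q_fx_N+\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-\lambda W_2^2(\gamma_t,\nu_t)\big)\Big],
\end{equation}
where $\gamma_t$ is the conditional law of $w_t$ and $W_2$ is the 2-Wasserstein distance.

\begin{assumption}\label{ass:data}
All $\nu_t$ have the same mean $d$ and the same covariance $\Sigma\succ0$. The initial state has a fixed law with finite second moment and mean $m_0$.
\end{assumption}

\begin{assumption}\label{ass:system}
$A$ is invertible, $(A,B)$ is stabilizable, $\Xi\ne0$, $R\succ0$, and $0\prec Q_f\preceq Q$.
\end{assumption}

\begin{remark}
The samples may change from stage to stage. Both numerical examples of \cite{WuJi} satisfy these assumptions. Unlike \cite{WuJi}, we impose no sign condition on the matrix $W$ defined below.
\end{remark}

Constants $c,C>0$ and constants in $O(\cdot)$ do not depend on the horizon or on stage indices.

\subsection{Minimax solution and critical penalty}

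Let $V$ be a quadratic function with leading term $x^\top Sx$, and put $E(S):=\lambda I-\Xi^\top S\Xi$. By Kantorovich duality \cite[Sec.~3.1]{KimYang}, the adversary's one-step value at $y=Ax+Bu$ is
\[
\frac1M\sum_{i=1}^M\sup_w\big\{V(y+\Xi w)-\lambda\|w-\widehat w_t^{(i)}\|^2\big\}.
\]
If $E(S)\succ0$, each supremum is quadratic in the sample, with matrix $\lambda^2E(S)^{-1}-\lambda I$. The value therefore equals
\begin{equation}\label{eq:one-step}
\sup_w\big\{V(y+\Xi w)-\lambda\|w-d\|^2\big\}+\tr\big[(\lambda^2E(S)^{-1}-\lambda I)\Sigma\big].
\end{equation}
Otherwise it is $+\infty$. This is clear if $E(S)$ has a negative eigenvalue. If $E(S)v=0$ with $v\ne0$, moving each sample by $\theta vv^\top(\widehat w_t^{(i)}-d)$ gains
\begin{equation}\label{eq:gain}
2\theta\lambda\,v^\top\Sigma v
\end{equation}
after the transport cost is paid, for every $y$ and every $\theta>0$.

Set $W=W_\lambda:=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top$. On $\mathcal D_\lambda:=\{S\succ0:E(S)\succ0\}$ define
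\[
\mathcal R_\lambda(S):=Q+A^\top(S^{-1}+W)^{-1}A,\qquad A_c(S):=(I+WS)^{-1}A .
\]
Let $S_0=Q_f$, $S_{j+1}=\mathcal R_\lambda(S_j)$, and $E_j:=E(S_j)$. The \emph{margin} $\mu_j$ is the smallest eigenvalue of $E_j$. Call $\lambda>0$ \emph{admissible} if $S_j\in\mathcal D_\lambda$ for every $j$. Equivalently, the value is finite on every horizon. The \emph{critical penalty} $\lambda_*$ is the infimum of the admissible penalties.

For admissible $\lambda$, the value function at stage $t$ is quadratic with matrix $S_{N-t}$, the optimal control is affine, and the worst-case distribution is uniform on the $M$ one-step maximizers \cite[Thm.~1, Cor.~1]{KimYang}. Let $x_t^*$ be the resulting state, with mean $m_t^*$ and covariance $X_t^*$. The fluctuation $\xi_t:=x_t^*-m_t^*$ satisfies
\begin{equation}\label{eq:fluct}
\xi_t=A_c(S_{N-t})\xi_{t-1}+\varepsilon_t,\qquad \varepsilon_t:=\lambda\Xi E_{N-t}^{-1}\zeta_t,\qquad 1\le t\le N ;
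\end{equation}
see also \cite[Sec.~V-C]{WuJi}. Here $d+\zeta_t$ has law $\nu_{t-1}$, and $x_0,\zeta_1,\zeta_2,\dots$ are independent. We use the same sequence $\zeta_t$ for all horizons. Note that $\|\zeta_t\|^2\le M\tr\Sigma$. With $\varepsilon_0:=\xi_0$, write
\[
\xi_t=\sum_{s=0}^t\Phi_N(t,s)\varepsilon_s,
\]
where $\Phi_N$ is the transition matrix of \eqref{eq:fluct}.

\subsection{Main result in brief}

Under Assumptions~\ref{ass:data} and~\ref{ass:system}, the penalty $\lambda_*$ is admissible and its margins $\mu_j$ decrease. The system is \emph{resonant} if their limit is positive and \emph{saturated} otherwise. A saturated system is \emph{regular} if $S_j$ has a limit $P$ with $A_c(P)$ Schur.

For $\lambda=\lambda_*$ and fixed $\tau\in(0,1)$, as $N\to\infty$,
\begin{equation}\label{eq:brief}
\|X^*_{\lfloor\tau N\rfloor}\|\
\begin{cases}
\asymp N^{2h-1}&\text{if the system is resonant},\\
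\ge cN^2&\text{if it is saturated},\\
=\varrho^{-(4-2\tau)N+o(N)}&\text{if it is saturated and regular}.
\end{cases}
\end{equation}
Here $h\ge1$ is the largest size of a unit-circle Jordan block of the limiting closed loop, and $\varrho=\lim_j\mu_j^{1/(2j)}\in(0,1)$. The three lines are proved in Theorem~\ref{thm:bridge}, Proposition~\ref{prop:alternative} and Theorem~\ref{thm:saturated}. In particular, no system in this class has a covariance turnpike at $\lambda_*$.

\section{Riccati equation at the critical penalty}\label{sec:riccati}

\subsection{Admissibility and an exact representation}

\begin{proposition}\label{prop:admissible}
Under Assumption~\ref{ass:system}, $0<\lambda_*<\infty$, and the admissible penalties form the closed interval $[\lambda_*,\infty)$. On this interval, $S_j$ is strictly increasing in $j$ and nonincreasing in $\lambda$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:admissible}.
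\end{proof}

The next lemma replaces exponential product estimates by identities.

\begin{lemma}\label{lem:exact}
Under Assumption~\ref{ass:system}, let $\lambda$ be admissible and let $S_j$ be bounded, with limit $P$. Then $I+WP$ is invertible. Define
\[
F:=(I+WP)^{-1}A,\qquad G:=-(I+WP)^{-1}W,\qquad E:=E(P),\qquad \Delta_j:=P-S_j,
\]
and
\begin{equation}\label{eq:Gamma}
\Theta_j:=\sum_{i=0}^{j-1}F^iG(F^i)^\top,\qquad \Gamma_j:=\Gamma_0+\Theta_j,
\end{equation}
with $\Gamma_0:=\Delta_0^{-1}$. Then $G$ is symmetric, and
\begin{gather}
P=Q+A^\top PF=Q+F^\top PF+F^\top PWPF,\label{eq:ARE}\\
\Delta_j=(F^j)^\top\Gamma_j^{-1}F^j,\qquad
\Gamma_j\succeq(P-Q_f)^{-1}-(P-\tfrac12Q_f)^{-1}\succ0,\label{eq:Delta}\\
\Phi_N(t,s)=F^{t-N}\Gamma_{N-t}\Gamma_{N-s}^{-1}F^{N-s}
=F^{t-s}-\Theta_{t-s}(F^{N-t})^\top\Gamma_{N-s}^{-1}F^{N-s}.\label{eq:Phi}
\end{gather}
If $E\succ0$, then $L:=\Xi E^{-1}\Xi^\top-G\succeq0$. If also $\range\Xi\subseteq\range B$, then $\range\Xi\subseteq\range L$.
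\end{lemma}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Scaling of the unit-circle modes}

Let $F$ be an invertible real matrix with spectral radius at most one. Let $\mathcal C$ be its spectral subspace for the unit circle. On $\mathcal C$, the multiplicative Jordan decomposition writes $F$ as $Ue^J$, where $U$ is semisimple, $J$ is nilpotent, and $UJ=JU$. Choose Jordan chains of $J$ in the eigenspaces of $U$, and take their real and imaginary parts as a basis. This gives coordinates in which
\[
F=\diag(F_-,Ue^J),\qquad \mathcal C=\mathcal C_0\oplus\dots\oplus\mathcal C_{h-1},\qquad
U\mathcal C_i=\mathcal C_i,\qquad J\mathcal C_i=\mathcal C_{i+1}.
\]
Here $F_-$ is Schur, $U$ is orthogonal, the direct sum is orthogonal, and $\mathcal C_h=\{0\}$. Our assumptions are invariant under changes of state coordinates, so we work in these. The semisimple case is $h=1$, that is, $J=0$.

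For an $n\times n$ matrix $S$, write $S_-$ and $S_\circ$ for its two diagonal blocks. Let $\Pi,\Pi_0:\R^n\to\mathcal C$ be the coordinate projections onto $\mathcal C$ and $\mathcal C_0$. Let $T_N$ act on $\mathcal C_i$ as multiplication by $N^{-i-1/2}$, and put $\widehat T_N:=\diag(I,T_N)$. For symmetric $S$, define the average
\[
\bar S:=\lim_{j\to\infty}\frac1j\sum_{i=0}^{j-1}U^i\Pi_0S\Pi_0^\top U^{-i}.
\]
It commutes with $U$ and is unchanged if $U$ is replaced by $U^{-1}$. The sum on the right equals $j\bar S+O(1)$. For a matrix $\mathsf A$ on $\mathcal C$, set
\[
\mathsf G_{\mathsf A}(\tau):=\int_0^\tau e^{\sigma\mathsf A}\bar Ge^{\sigma\mathsf A^\top}\dd\sigma .
\]

The matrix $G$ may be indefinite. The following lemma shows that it is nevertheless positive in the directions that govern the scaling limit.

\begin{lemma}\label{lem:gramian}
Let $F$ be any invertible matrix and $G$ any symmetric matrix. Suppose that the symmetric matrices \eqref{eq:Gamma} satisfy $\Gamma_j\succeq cI$ and $(F^j)^\top\Gamma_j^{-1}F^j\to0$. Then:
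\begin{enumerate}
\item The spectral radius of $F$ is at most one, and $\bar G$ is positive definite on $\mathcal C_0$.
\item Uniformly in $0\le i\le j\le N$,
\begin{gather}
\widehat T_N\Gamma_j\widehat T_N=\diag\big((\Gamma_j)_-,\mathsf G_J(j/N)\big)+O(N^{-1/2}),\label{eq:scaled}\\
\|(F^i)^\top\Gamma_j^{-1}F^j\|\le C/(j+1).\label{eq:tail}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gramian}.
\end{proof}

\subsection{Resonance and saturation}

\begin{proposition}\label{prop:alternative}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let $\lambda=\lambda_*$.
\begin{enumerate}
\item If the system is resonant, then $S_j$ is bounded, $E\succ0$, the spectral radius of $F$ equals one, and $W$ is not positive semidefinite.
\item If the system is saturated, then $\mu_j\le C/(j+1)$ and $\|X_t^*\|\ge c(N-t+1)^2$ for $1\le t\le N$.
\end{enumerate}
\end{proposition}

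\begin{proof}
See Appendix~\ref{app:alternative}.
\end{proof}

\begin{remark}\label{rem:WuJi}
Suppose that $W\succeq0$ and $(A,W^{1/2})$ is stabilizable at $\lambda_*$, as in the structural hypothesis of \cite{WuJi}. The system is then saturated, by the first statement. It is also regular, because under this hypothesis $S_j$ converges to a stabilizing solution \cite[Prop.~1]{WuJi}.
\end{remark}

\section{Static reference and mean-state dynamics}\label{sec:mean}

Let $2p_t^*$ be the gradient of the stage-$t$ value function at $m_t^*$. Averaging the optimality conditions gives
\begin{equation}\label{eq:ham}
m_{t+1}^*=Am_t^*-Wp_{t+1}^*+\Xi d,\qquad p_t^*=Qm_t^*+A^\top p_{t+1}^*,
\end{equation}
with $p_N^*=Q_fm_N^*$. The mean input is $-R^{-1}B^\top p_{t+1}^*$, and the mean disturbance is $d+\lambda^{-1}\Xi^\top p_{t+1}^*$. The derivation of these facts in \cite[Sec.~IV-B]{WuJi} uses only admissibility. A \emph{static reference} is a constant solution $(m^e,p^e)$ of \eqref{eq:ham}.

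Suppose that $S_j$ is bounded, and put $r_t:=p_t^*-Pm_t^*$. By \eqref{eq:ARE} and $I+PG=(I+PW)^{-1}$, the system \eqref{eq:ham} becomes
\begin{equation}\label{eq:triangular}
m_{t+1}^*=Fm_t^*+Gr_{t+1}+(I+WP)^{-1}\Xi d,\qquad r_t=F^\top(r_{t+1}+P\Xi d),
\end{equation}
with $r_N=-\Delta_0m_N^*$. A static reference therefore exists, and is unique, if $1$ is not an eigenvalue of $F$. If $d=0$, the origin is always a static reference.

\begin{proposition}\label{prop:mean}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let $\lambda=\lambda_*$ and $0\le t\le N$.
\begin{enumerate}
\item If the system is saturated and regular, then for some $\rho\in(0,1)$,
\[
\|m_t^*-m^e\|+\|p_t^*-p^e\|\le C\big(\rho^t\|m_0-m^e\|+\rho^{N-t}\|Q_fm^e-p^e\|\big).
\]
\item Suppose that the system is resonant with $h=1$. Let $\Pi_1$ be the orthogonal projection onto $\ker(F-I)$, and put $f:=\Pi_1P\Xi d$. Then
\[
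\frac{\partial m_t^*}{\partial m_0}=\Big(1-\frac tN\Big)F^t+O(1/N),\qquad
m_t^*=\frac{t(N-t)}2\,\bar Gf+O(N).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

In the second case the initial mean is remembered throughout the horizon. If $f\ne0$, the mean also makes an excursion of order $N^2$.

\section{Limits of the optimal state and policy performance}\label{sec:limits}

\subsection{Bridge limit for resonant systems}

For a resonant system, set $D:=\lambda_*^2\,\Xi E^{-1}\Sigma E^{-1}\Xi^\top$. Let $\mathsf B$ be a standard Brownian motion in $\mathcal C$. When $\mathsf G_{\mathsf A}$ is invertible on $(0,1]$, define, for $0\le\sigma\le\tau<1$,
\begin{align*}
\phi_{\mathsf A}(\tau,\sigma)&:=e^{-(1-\tau)\mathsf A}\,\mathsf G_{\mathsf A}(1-\tau)\,\mathsf G_{\mathsf A}(1-\sigma)^{-1}e^{(1-\sigma)\mathsf A},\\
Y_{\mathsf A}(\tau)&:=\int_0^\tau\phi_{\mathsf A}(\tau,\sigma)\bar D^{1/2}\,\dd\mathsf B(\sigma),\qquad Y_{\mathsf A}(1):=0 .
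\end{align*}
Let $Y^N$ be the piecewise linear process on $[0,1]$ with
\[
Y^N(t/N):=T_NU^{-t}\Pi\,(x_t^*-m_t^*).
\]
It is the rescaled fluctuation of the unit-circle modes, seen in a frame that rotates with them.

\begin{theorem}\label{thm:bridge}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let the system be resonant and $\lambda=\lambda_*$. Then $Y^N$ converges in law to $Y_J$ in $C([0,1];\mathcal C)$. The stable component of $x_t^*-m_t^*$ has a uniformly bounded second moment. For every $\tau\in(0,1)$,
\[
T_N\,(X^*_{\lfloor\tau N\rfloor})_\circ\,T_N\longrightarrow\Cov Y_J(\tau)\succ0 .
\]
If $h=1$, then $Y_J$ is $\bar D^{1/2}$ times a standard Brownian bridge, and
\[
N^{-1}X^*_{\lfloor\tau N\rfloor}\longrightarrow\tau(1-\tau)\diag(0,\bar D).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bridge}.
\end{proof}

\begin{remark}
If $\bar D$ is a multiple of $\bar G$, then \cite[Prop.~1]{ChenGeorgiou} identifies $Y_{\mathsf A}$ as the diffusion $\dd Y=\mathsf AY\dd\tau+\bar D^{1/2}\dd\mathsf B$, $Y(0)=0$, conditioned on $Y(1)=0$. This proportionality is automatic when $F$ has a single Jordan block, or a single nonreal conjugate pair of blocks, on the unit circle. For a single block, $Y_J$ is thus a Brownian motion together with its first $h-1$ integrals, all conditioned to vanish at time one.
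\end{remark}

\subsection{The critical window}

The bridge does not require the penalty to be tuned exactly. In the next theorem, $P$, $U$, $\Pi$, $\bar G$ and $\bar D$ are evaluated at $\lambda_*$, and $H:=P\Xi\Xi^\top P$.

\begin{theorem}\label{thm:window}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let the system be resonant with $h=1$. Fix $\kappa>0$ and use the penalty $\lambda_*+\kappa/N^2$ on the horizon $N$. Then $\bar H\succ0$. Let $\Omega$ be the square root of $\kappa\lambda_*^{-2}\bar G\bar H$ with positive eigenvalues. The process $Y^N$ converges in law to $Y_{-\Omega}$ in $C([0,1];\mathcal C)$, where
\begin{equation}\label{eq:sinh}
\phi_{-\Omega}(\tau,\sigma)=\sinh\big((1-\tau)\Omega\big)\,\big[\sinh\big((1-\sigma)\Omega\big)\big]^{-1}.
\end{equation}
Moreover, $N^{-1}X^*_{\lfloor\tau N\rfloor}\to\diag(0,\Cov Y_{-\Omega}(\tau))$ for every $\tau\in(0,1)$.
\end{theorem}

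\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

If $\Omega=\omega I$, integration of \eqref{eq:sinh} gives
\[
\Cov Y_{-\Omega}(\tau)=\frac{\sinh(\omega\tau)\sinh(\omega(1-\tau))}{\omega\sinh\omega}\,\bar D .
\]
This profile tends to the arch $\tau(1-\tau)\bar D$ as $\kappa\to0$. For large $\kappa$ it has a plateau at $\bar D/(2\omega)$ between two boundary layers. The turnpike shape thus appears at horizons of order $(\lambda-\lambda_*)^{-1/2}$.

\subsection{Exponential growth for saturated systems}

\begin{theorem}\label{thm:saturated}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let the system be saturated and regular, and let $\lambda=\lambda_*$.
\begin{enumerate}
\item The limit $\varrho:=\lim_j\mu_j^{1/(2j)}$ exists and lies in $(0,1)$. For every $\tau\in(0,1)$,
\[
\lim_{N\to\infty}\frac1N\log\|X^*_{\lfloor\tau N\rfloor}\|=(4-2\tau)\log\frac1\varrho .
\]
\item Suppose that $\ker E$ is spanned by a unit vector $v$. Suppose also that $F$ has a simple real eigenvalue $\beta$ of strictly largest modulus, and that $b:=\lim_j\beta^{-j}F^j\Xi v\ne0$. Put $\Gamma_\infty:=\lim_j\Gamma_j$. Then $\varrho=|\beta|$ and, almost surely as $t\to\infty$ and $N-t\to\infty$,
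\begin{equation}\label{eq:series}
\beta^{2N-t}(x_t^*-m_t^*)\longrightarrow\frac{\lambda_*\,b}{b^\top\Gamma_\infty^{-1}b}\sum_{s=1}^\infty\beta^s\,v^\top\zeta_s .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:saturated}.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:bridge} many stages contribute comparably, and the limit depends on the data only through $\Sigma$. In \eqref{eq:series} the earliest draws dominate the whole interior trajectory. The limit is bounded, so it is not Gaussian. For scalar two-point data its law is a Bernoulli convolution \cite{Peres}.
\end{remark}

\subsection{Performance of the hybrid policy}

Suppose that $S_j$ is bounded and that a static reference exists. The hybrid policy $\pi^{(q)}$ of \cite{WuJi} applies
\begin{equation}\label{eq:static-feedback}
u^e(x):=-R^{-1}B^\top\big(p^e+PF(x-m^e)\big)
\end{equation}
at the first $N-q$ stages, and the optimal control at the last $q$. Let $J_N^{\rm wc}(\pi^{(q)})$ be the supremum of \eqref{eq:cost} over the adversary's policies, and let $J_N^*$ be the minimax value. Under the hypotheses of \cite[Prop.~4]{WuJi}, their difference decays exponentially in $q$, uniformly in $N$. At the critical penalty we have the following instead.

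\begin{theorem}\label{thm:hybrid}
Under Assumptions~\ref{ass:data} and~\ref{ass:system}, let $\lambda=\lambda_*$. Suppose that $S_j$ is bounded and that a static reference exists.
\begin{enumerate}
\item If the system is saturated, then $J_N^{\rm wc}(\pi^{(q)})=+\infty$ whenever $N-q>n$, although $J_N^*$ is finite.
\item If the system is resonant with $h=1$, then uniformly in $1\le q\le N$,
\begin{equation}\label{eq:gap}
J_N^{\rm wc}(\pi^{(q)})-J_N^*=\int_1^{N/q}\tr\Big(\bar D\big[(y\bar G)^{-1}-(y\bar G+(y-1)\bar L)^{-1}\big]\Big)\dd y+O(1/q).
\end{equation}
Hence the gap equals $\chi\log(N/q)+O(1)$, where
\[
\chi:=\tr\big(\bar D[\bar G^{-1}-(\bar G+\bar L)^{-1}]\big)\ge0 .
\]
We have $\chi>0$ exactly when $\bar L\ne0$. This holds, in particular, if $\range\Xi\subseteq\range B$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hybrid}.
\end{proof}

When $\chi>0$, a bounded loss requires a terminal layer that occupies a positive fraction of the horizon.

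\section{Examples}\label{sec:examples}

\subsection{One scalar plant in both regimes}

Take $A=1/2$ and $B=\Xi=Q=Q_f=1$.

First let $R=12$. At $\lambda=3$ we have $W=-1/4$ and $S_j=2(j+1)/(j+2)$, so this penalty is admissible. The fixed-point equation of $\mathcal R_\lambda$ is a quadratic with discriminant $(W+\frac14)(W+\frac94)$, which is negative just below $\lambda=3$. An admissible scalar orbit is bounded and converges to a fixed point. Hence $\lambda_*=3$. The system is resonant, with $P=2$, $F=E=1$, $G=L=1/2$ and $D=9\Sigma$. Therefore
\[
X^*_{\lfloor\tau N\rfloor}\sim9\Sigma\,\tau(1-\tau)N,\qquad m_t^*=\tfrac12t(N-t)d+O(N),\qquad \Omega=\tfrac13\sqrt{2\kappa}.
\]
For $d=0$, formula \eqref{eq:gap} becomes
\[
J_N^{\rm wc}(\pi^{(q)})-J_N^*=9\Sigma\log\frac{N^2}{q(2N-q)}+O(1/q).
\]

Now let $R=4/5$. At $\lambda=6/5$ we have $W=5/12$, and $S_j$ increases strictly to $6/5$. A smaller penalty can only increase $S_j$, so $\lambda_*=6/5$. The system is saturated and regular, with $F=1/3$ and $\Gamma_\infty=75/16$. The mean has an exponential turnpike, while
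\[
3^{t-2N}(x_t^*-m_t^*)\longrightarrow\frac{45}{8}\sum_{s\ge1}3^{-s}\zeta_s .
\]
For the two samples $d\pm1$, the limit law is an affine image of the middle-thirds Cantor measure.

\subsection{Two-dimensional systems}

Larger Jordan blocks do occur. Take $B=0$, $\Xi=(1,0)^\top$, $Q=Q_f=I$, and
\[
A=\begin{bmatrix}1&-1/3\\1&0\end{bmatrix},\qquad
P=\begin{bmatrix}12&-6\\-6&5\end{bmatrix},\qquad
F=\begin{bmatrix}2&-1\\1&0\end{bmatrix}.
\]
The matrix $A$ is Schur. A constant shift $w$ of the disturbance moves the equilibrium by $(3w,3w)^\top$, with quadratic gain $(18-\lambda)w^2$ per stage. Thus $\lambda_*\ge18$.

At $\lambda=18$, the matrix $P$ is a fixed point with $E=6$ and $A_c(P)=F$, so $\lambda_*=18$. The proof of \eqref{eq:Delta} applies to this fixed point. Moreover, $G=\Xi\Xi^\top/6$ is positive on the left eigenvector $(1,-1)$ of $F$. The proof of \eqref{eq:tail} then gives $S_j\to P$. The system is therefore resonant with $h=2$, and its interior covariance has order $N^3$.

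In the two-dimensional example of \cite{WuJi}, $W=(1.25-0.1225/\lambda)I$ and $\lambda_*\ge\|\Xi^\top Q_f\Xi\|=0.1225$. By Remark~\ref{rem:WuJi}, that system is saturated and regular. At its threshold the mean turnpike persists and the covariance is exponentially large. Three stages of static feedback already give the hybrid policy infinite cost.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:data} and~\ref{ass:system}, the game at the critical penalty is solvable on every horizon but has no covariance turnpike. For resonant systems the rescaled fluctuation converges to a pinned Gaussian diffusion. For regular saturated systems the mean keeps its turnpike while the covariance grows exponentially.

Three cases are not covered. For saturated systems that are not regular, we have only a lower bound on the covariance. For resonant systems with $h\ge2$, we have not determined the mean profile, the window limit or the hybrid gap. Singular empirical covariances are excluded throughout, since the data may then fail to excite the critical directions.

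\appendices

\section{Proofs in Section~\ref{sec:riccati}}

\subsection{Proof of Proposition~\ref{prop:admissible}}\label{app:admissible}

\begin{proof}
A matrix $S\succ0$ lies in $\mathcal D_\lambda$ if and only if $S^{-1}\succ\lambda^{-1}\Xi\Xi^\top$, and then $S^{-1}+W\succ0$. Since $A$ is invertible, $\mathcal R_\lambda$ preserves both $\preceq$ and $\prec$ on $\mathcal D_\lambda$. It is nonincreasing in $\lambda$, and $\mathcal R_\lambda(S)\succ Q\succeq Q_f$. Hence $S_j$ increases strictly as long as it is defined. Raising an admissible penalty keeps it admissible and does not increase $S_j$. The same comparison shows that
\begin{equation}\label{eq:super}
S\in\mathcal D_\lambda,\quad\mathcal R_\lambda(S)\preceq S\quad\Longrightarrow\quad\lambda\text{ is admissible}.
\end{equation}

Choose $K$ with $A+BK$ Schur, and solve $S=I+Q+K^\top RK+(A+BK)^\top S(A+BK)$. The nominal Riccati map satisfies $\mathcal R_\infty(S)\preceq S-I$. Thus \eqref{eq:super} applies for large $\lambda$, and $\lambda_*<\infty$. Also $\lambda_*\ge\|\Xi^\top Q_f\Xi\|>0$.

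Write $S_j$ for the orbit at $\lambda_*$, and $S_j^\lambda$ for the orbit at $\lambda>\lambda_*$. Suppose that $S_0,\dots,S_{j-1}\in\mathcal D_{\lambda_*}$. We claim that some $S'\succ S_j$ satisfies $\Xi^\top S'\Xi\preceq\lambda_*I$.

For $j=0$, take $S'=\mathcal R_\infty(Q_f)\preceq S_1^\lambda$ and let $\lambda\downarrow\lambda_*$. For $j\ge1$, continuity gives $S_j^\lambda\to S_j$ and hence $E_j\succeq0$. The midpoint $S''=(S_{j-1}+S_j)/2$ therefore lies in $\mathcal D_{\lambda_*}$, and $S''\preceq S_j^\lambda$ for $\lambda$ near $\lambda_*$. It follows that $\Xi^\top\mathcal R_\lambda(S'')\Xi\prec\lambda I$. So $S'=\mathcal R_{\lambda_*}(S'')\succ S_j$ proves the claim.

Now $S_j\preceq\theta S'$ for some $\theta<1$, which gives $E_j\succeq(1-\theta)\lambda_*I$. By induction, $\lambda_*$ is admissible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

\begin{proof}
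The matrices $(S_j^{-1}+W)^{-1}=A^{-\top}(S_{j+1}-Q)A^{-1}$ are bounded, so $P^{-1}+W\succ0$. Hence $I+WP$ is invertible. Passing to the limit in the recursion, and using $(P^{-1}+W)^{-1}A=PF$ and $A=(I+WP)F$, gives \eqref{eq:ARE}. Symmetry of $G$ follows from
\begin{equation}\label{eq:Gform}
G=P^{-1}(P^{-1}+W)^{-1}P^{-1}-P^{-1}.
\end{equation}

The resolvent identity gives
\[
\Delta_{j+1}=F^\top P(S_j^{-1}-P^{-1})S_jA_c(S_j)=F^\top\Delta_jA_c(S_j).
\]
Also $I+WS_j=(I+WP)(I+G\Delta_j)$, so $A_c(S_j)=(I+G\Delta_j)^{-1}F$. All $\Delta_j$ are positive definite, because $S_j$ increases strictly. Therefore
\begin{equation}\label{eq:inverse-step}
F\Delta_{j+1}^{-1}F^\top=\Delta_j^{-1}+G .
\end{equation}
Iteration yields $F^j\Delta_j^{-1}(F^j)^\top=\Gamma_j$, which is the identity in \eqref{eq:Delta}. The orbit started at $Q_f/2$ stays below $S_j$. The same computation for that orbit gives $(P-Q_f/2)^{-1}+\Theta_j\succ0$, which is the lower bound in \eqref{eq:Delta}.

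The factors $A_c(S_j)=\Delta_j^{-1}F^{-\top}\Delta_{j+1}$ telescope to the first formula in \eqref{eq:Phi}. The second follows from $\Gamma_{N-t}=\Gamma_{N-s}-F^{N-t}\Theta_{t-s}(F^{N-t})^\top$.

Finally, let $E\succ0$ and $\widetilde P:=(P^{-1}-\lambda^{-1}\Xi\Xi^\top)^{-1}\succ0$. The matrix inversion lemma gives $\Xi E^{-1}\Xi^\top=P^{-1}\widetilde PP^{-1}-P^{-1}$. Subtracting \eqref{eq:Gform} and using that lemma again,
\[
L=P^{-1}\widetilde PB\,(R+B^\top\widetilde PB)^{-1}B^\top\widetilde PP^{-1}\succeq0 .
\]
The range statement follows from $P^{-1}\widetilde P\Xi=\lambda\Xi E^{-1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gramian}}\label{app:gramian}

\begin{proof}
Let $\ell^*F=z\ell^*$, where $\ell$ is a complex unit vector. By the Cauchy--Schwarz inequality,
\[
|z|^{2j}=|\ell^*F^j\ell|^2\le(\ell^*\Gamma_j\ell)\,\big(\ell^*(F^j)^\top\Gamma_j^{-1}F^j\ell\big).
\]
The last factor tends to zero, so
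\[
|z|^{-2j}\Big(\ell^*\Gamma_0\ell+\ell^*G\ell\sum_{i<j}|z|^{2i}\Big)\longrightarrow+\infty .
\]
This excludes $|z|>1$ and forces $\ell^*G\ell>0$ when $|z|=1$. The complexification of $\mathcal C_0=\ker J^\top$ is the orthogonal sum of the left eigenspaces of $F$ for the unit circle. Averaging keeps the form of $G$ on each eigenspace and removes the cross terms. This proves the first statement. The rest of the proof uses only that statement and $\Gamma_j\succeq cI$.

By the definition of $T_N$,
\begin{equation}\label{eq:dilation}
T_NF_\circ^iT_N^{-1}=U^ie^{(i/N)J},\qquad \sqrt N\,T_N\Pi=\Pi_0+O(1/N).
\end{equation}
Hence, for $j\le N$,
\[
T_N(\Gamma_j)_\circ T_N=\frac1N\sum_{i<j}e^{(i/N)J}\,U^i\Pi_0G\Pi_0^\top U^{-i}\,e^{(i/N)J^\top}+O(1/N).
\]
Summation by parts replaces the middle factor by $\bar G$ with error $O(1/N)$. What remains is a Riemann sum for $\mathsf G_J(j/N)$. The other blocks of $\Gamma_j$ are bounded, because $F_-^i$ decays exponentially and $F_\circ^i$ grows at most polynomially. This proves \eqref{eq:scaled}.

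The spaces $J^i\mathcal C_0$ span $\mathcal C$, so $\mathsf G_J(\tau)\succ0$ for $\tau>0$. By \eqref{eq:scaled} with $N=j$, the matrix $(\widehat T_j\Gamma_j\widehat T_j)^{-1}$ is a bounded block diagonal matrix plus $O(j^{-1/2})$. For $i\le j$ we have $\widehat T_jF^i=\diag(F_-^i,O(j^{-1/2}))$. Inserting these estimates into
\[
(F^i)^\top\Gamma_j^{-1}F^j=(\widehat T_jF^i)^\top(\widehat T_j\Gamma_j\widehat T_j)^{-1}(\widehat T_jF^j)
\]
gives \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alternative}}\label{app:alternative}

\begin{proof}
We do not yet know that $S_j$ is bounded, so we begin with its inverse. The matrices $Z_j:=S_j^{-1}$ decrease strictly to some $Z\succeq\lambda^{-1}\Xi\Xi^\top$. Put
\[
\widetilde\Delta_j:=Z_j-Z\succ0,\qquad \Upsilon:=Z+W+AQ^{-1}A^\top\succ0,\qquad \widetilde F:=\Upsilon^{-1}AQ^{-1}.
\]
The matrix inversion lemma gives $Z_{j+1}=Q^{-1}-Q^{-1}A^\top(\Upsilon+\widetilde\Delta_j)^{-1}AQ^{-1}$. Taking the limit and subtracting,
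\begin{equation}\label{eq:dual}
Z=Q^{-1}(I-A^\top\widetilde F),\qquad
\widetilde\Delta_{j+1}=\widetilde F^\top(\widetilde\Delta_j^{-1}+\Upsilon^{-1})^{-1}\widetilde F .
\end{equation}
The second equation has the form \eqref{eq:inverse-step}. Apply Lemma~\ref{lem:gramian} with $(F,G,\Gamma_0)$ replaced by $(\widetilde F,\Upsilon^{-1},\widetilde\Delta_0^{-1})$. It shows that $\widetilde F$ has spectral radius at most one and that $\|\widetilde\Delta_j\|\le C/(j+1)$.

\emph{Resonant case.} Let $\mu=\lim_j\mu_j>0$. Then $\Xi\Xi^\top\preceq(\lambda-\mu)Z$, so
\begin{equation}\label{eq:ZW}
Z+W\succeq(\mu/\lambda)Z+BR^{-1}B^\top .
\end{equation}
Let $v\in\ker Z$ and $v'=\widetilde Fv$. By \eqref{eq:dual}, $A^\top v'=v$. Therefore $\Upsilon v'=AQ^{-1}A^\top v'$, that is, $(Z+W)v'=0$. By \eqref{eq:ZW}, $v'\in\ker Z$ and $B^\top v'=0$.

If $\ker Z\ne\{0\}$, its complexification thus contains an eigenvector $v$ of $\widetilde F$. Its eigenvalue satisfies $0<|z|\le1$. Then $A^\top v=z^{-1}v$ and $B^\top v=0$, which contradicts stabilizability. So $Z\succ0$, the sequence $S_j$ is bounded, and $E\succeq\mu I$.

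By Lemmas~\ref{lem:exact} and~\ref{lem:gramian}, the spectral radius of $F$ is at most one. Suppose that $F$ is Schur. The derivative of $S\mapsto S-\mathcal R_{\lambda_*}(S)$ at $P$ is $\Delta\mapsto\Delta-F^\top\Delta F$, which is then invertible. The implicit function theorem yields a fixed point in $\mathcal D_\lambda$ for some $\lambda<\lambda_*$, contrary to \eqref{eq:super}.

Hence $Fv=zv$ for some $v\ne0$ and $|z|=1$. For every such $v$, equation \eqref{eq:ARE} gives
\begin{equation}\label{eq:negative}
v^*PWPv=-v^*Qv<0 .
\end{equation}
In particular, $W$ is not positive semidefinite.

\emph{Saturated case.} Since $Z\succeq\lambda^{-1}\Xi\Xi^\top$, we may write $\Xi=Z\Xi_1$. Also
\[
ZS_jZ=Z-\widetilde\Delta_j+\widetilde\Delta_jZ_j^{-1}\widetilde\Delta_j,\qquad
0\preceq\widetilde\Delta_jZ_j^{-1}\widetilde\Delta_j\preceq\widetilde\Delta_j .
\]
Thus $E_j$ converges at the rate $O(1/(j+1))$. Its limit is singular, so $\mu_j\le C/(j+1)$.

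Let $v_j$ be a unit eigenvector of $E_j$ for $\mu_j$. The matrix $E_j$ acts as $\lambda I$ on $\ker\Xi$, and $\mu_j<\lambda$. Hence $v_j\perp\ker\Xi$, and $\|\Xi E_j^{-1}v_j\|\ge c/\mu_j$. The claim follows from $X_t^*\succeq\Cov\varepsilon_t$ and $\Sigma\succ0$.
\end{proof}

\section{Proofs in Section~\ref{sec:mean}}

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

\begin{proof}
In the regular saturated case, put
\[
e_t:=m_t^*-m^e,\qquad \widetilde r_t:=p_t^*-p^e-Pe_t,\qquad a:=\Delta_0^{-1}(Q_fm^e-p^e).
\]
The pair $(e_t,\widetilde r_t)$ solves \eqref{eq:triangular} with $d=0$, and $\widetilde r_N=\Delta_0(a-e_N)$. Solving this system gives
\[
\widetilde r_t=(F^{N-t})^\top\Gamma_N^{-1}(a-F^Ne_0),\qquad e_t=F^te_0+\Theta_t\widetilde r_t .
\]
The matrix $F$ is Schur, and $\Theta_t$ and $\Gamma_N^{-1}$ are bounded. This proves the first statement.

Now let the system be resonant with $h=1$. Then $\Theta_j=j\diag(0,\bar G)+O(1)$ and $\bar G\succ0$. Block inversion gives, for $j\ge1$,
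\begin{equation}\label{eq:block}
\Gamma_j^{-1}=\begin{bmatrix}(\Gamma_j)_-^{-1}+O(1/j)&O(1/j)\\O(1/j)&(j\bar G)^{-1}+O(j^{-2})\end{bmatrix}.
\end{equation}
The means obey an affine recursion with the same linear part as \eqref{eq:fluct}, so $\partial m_t^*/\partial m_0=\Phi_N(t,0)$. By \eqref{eq:Phi} and \eqref{eq:block}, this equals $F^t-(t/N)\diag(0,U^t)+O(1/N)$. The first formula follows because $tF_-^t$ is bounded.

Next, $\sum_{i<j}F^i=j\Pi_1+O(1)$ and $\Pi_1Gf=\bar Gf$. Hence \eqref{eq:triangular} gives $r_t=(F^{N-t})^\top r_N+(N-t)f+O(1)$. Substituting into the forward equation and summing by parts,
\begin{equation}\label{eq:mean-sum}
m_t^*=\Theta_t(F^{N-t})^\top r_N+\big(Nt-\tfrac12t^2\big)\bar Gf+O(N).
\end{equation}
At $t=N$, the terminal condition yields $\Gamma_Nr_N=-\frac12N^2\bar Gf+O(N)$. Since $\Theta_jf=j\bar Gf+O(1)$, this says that $\Gamma_N(r_N+\frac N2f)=O(N)$. The matrix $\Theta_t(F^{N-t})^\top\Gamma_N^{-1}$ is bounded, by \eqref{eq:block}. The first term of \eqref{eq:mean-sum} is therefore $-\frac12Nt\,\bar Gf+O(N)$, which proves the second formula.
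\end{proof}

\section{Proofs in Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:bridge}}\label{app:bridge}

\begin{proof}
Write $y_t:=Y^N(t/N)$.

\emph{Step 1: tightness and the endpoint.} By the first formula in \eqref{eq:Phi},
\[
\eta_t:=\Gamma_{N-t}^{-1}F^{N-t}\xi_t=\sum_{s=0}^t\Gamma_{N-s}^{-1}F^{N-s}\varepsilon_s .
\]
Put $g_t:=(F^{N-t-1})^\top\eta_t$ for $t<N$. The second formula in \eqref{eq:Phi} gives
\begin{equation}\label{eq:drift}
\xi_{t+1}=F\xi_t+\varepsilon_{t+1}-Gg_t,\qquad
y_{t+1}=e^{J/N}y_t+T_NU^{-t-1}\Pi(\varepsilon_{t+1}-Gg_t).
\end{equation}
The variables $\varepsilon_s$, $s\ge1$, are independent and centered. They are uniformly bounded because $E_j\succeq E\succ0$. By \eqref{eq:tail}, the coefficient of $\varepsilon_s$ in $g_t$, and in $\eta_t$, has norm at most $C/(N-s+1)$.

Thus $g_t$ is bounded in $L^2$. By \eqref{eq:drift}, so is the stable component of $\xi_t$. The vector $\xi_N=\Gamma_0\eta_N$ is also bounded in $L^2$, and hence $y_N\to0$ in $L^2$.

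The contribution of $\xi_0$ to $g_t$ is $O(\|\xi_0\|/N)$. By \eqref{eq:drift}, its contribution to $y_t$ is $O(N^{-1/2}\|\xi_0\|)$, uniformly in $t$. We may therefore take $\xi_0=0$ from now on.

For a linear combination of independent, centered, uniformly bounded vectors, the $L^4$ norm is at most a constant times the $\ell^2$ norm of the coefficients. Hence $\|g_t\|_{L^4}\le C(N-t)^{-1/2}$. Since $\sum_{t_1\le t<t_2}(N-t)^{-1/2}\le2\sqrt{t_2-t_1}$, equation \eqref{eq:drift} gives
\[
\|y_{t_2}-y_{t_1}\|_{L^4}\le C\sqrt{\frac{t_2-t_1}N}+\frac CN\sum_{t_1\le t<t_2}\|y_t\|_{L^4}.
\]
Gronwall's inequality bounds $\|y_t\|_{L^4}$. It follows that $\mathbb E\|Y^N(\tau)-Y^N(\tau')\|^4\le C|\tau-\tau'|^2$, and Kolmogorov's criterion gives tightness.

\emph{Step 2: finite-dimensional distributions.} Fix $\tau_0<1$ and let $1\le s\le t\le\tau_0N$. By \eqref{eq:Phi},
\[
\sqrt N\,T_N\Pi\Phi_N(t,s)=(T_NF_\circ^{t-N}T_N^{-1})\,\Pi\,(\widehat T_N\Gamma_{N-t}\widehat T_N)(\widehat T_N\Gamma_{N-s}\widehat T_N)^{-1}\sqrt N\,\widehat T_NF^{N-s}.
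\]
Apply \eqref{eq:scaled} and \eqref{eq:dilation}, and note that $\sqrt NF_-^{N-s}\to0$. Since $U$ commutes with $J$, $J^\top$ and $\bar G$, we obtain
\[
y_t=\frac1{\sqrt N}\sum_{s=1}^t\big[\phi_J(t/N,s/N)\,U^{-s}\Pi_0+o(1)\big]\varepsilon_s .
\]
The error terms are deterministic and uniform. In the same range, $\Cov\varepsilon_s=D+o(1)$. Summation by parts shows that, for $\tau\le\tau'<1$,
\[
\mathbb E\big[y_{\lfloor\tau N\rfloor}y_{\lfloor\tau'N\rfloor}^\top\big]\longrightarrow\int_0^\tau\phi_J(\tau,\sigma)\bar D\,\phi_J(\tau',\sigma)^\top\dd\sigma .
\]
The summands are independent and uniformly $O(N^{-1/2})$, so Lindeberg's theorem applies. Together with Step~1, this proves convergence in law to $Y_J$. The limiting covariance commutes with the orthogonal matrix $U$. The rotation can therefore be removed, which gives the covariance limit in the theorem.

\emph{Step 3: nondegeneracy.} By $\Sigma\succ0$ and Lemma~\ref{lem:exact}, $D\succeq c\,\Xi E^{-1}\Xi^\top\succeq cG$. Hence $\bar D$ is positive definite on $\mathcal C_0$. If $v^\top Y_J(\tau)$ has zero variance, then $\psi(\sigma):=v^\top\phi_J(\tau,\sigma)$ annihilates $\mathcal C_0$ for all $\sigma\in[0,\tau]$. Differentiation gives
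\[
\psi'=-\psi J+\psi\,\bar G\,e^{(1-\sigma)J^\top}\mathsf G_J(1-\sigma)^{-1}e^{(1-\sigma)J}=-\psi J .
\]
So $\psi(\sigma)=v^\top e^{(\tau-\sigma)J}$, and $v$ is orthogonal to every $J^i\mathcal C_0$. Hence $v=0$.

Finally, if $J=0$, then $\phi_J(\tau,\sigma)=\frac{1-\tau}{1-\sigma}I$. The covariance in Step~2 is then $\tau(1-\tau')\bar D$, which is that of the stated Brownian bridge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

\begin{proof}
By \eqref{eq:negative}, $\Xi^\top Pv\ne0$ for every eigenvector $v$ of $F$ on the unit circle. Hence $\bar H\succ0$.

\emph{Step 1: perturbation of the Riccati limit.} Let $\lambda=\lambda_*+\kappa/N^2$, and mark the objects at this penalty by $\lambda$. We have $S_j^\lambda\preceq S_j\preceq P$, and $S_j^\lambda\to S_j$ for each $j$. Hence $P_\lambda$ exists, and $\Lambda:=P-P_\lambda\succeq0$ tends to zero.

Put $\alpha:=\lambda_*^{-1}-\lambda^{-1}$ and $\vartheta:=\alpha+\|\Lambda\|^2$. Then $W_\lambda=W+\alpha\Xi\Xi^\top$. The computations in Appendix~\ref{app:exact} give
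\begin{equation}\label{eq:perturb}
\Lambda=F^\top\Lambda F_\lambda+\alpha F^\top P\Xi\Xi^\top P_\lambda F_\lambda,\qquad
F_\lambda=F-G\Lambda F+O(\vartheta).
\end{equation}
Consequently,
\begin{equation}\label{eq:stein}
\Lambda-F^\top\Lambda F=F^\top(\alpha H-\Lambda G\Lambda)F+o(\vartheta).
\end{equation}
The map $S\mapsto S-F^\top SF$ vanishes on the matrices $\diag(0,\bar S)$. It is invertible on the complementary space $\{S:\bar S=0\}$. Hence $\Lambda=\diag(0,\bar\Lambda)+O(\vartheta)$. Averaging \eqref{eq:stein} now yields
\[
\bar\Lambda\bar G\bar\Lambda=\alpha\bar H+o(\vartheta).
\]
Since $\bar G\succ0$, this implies $\|\Lambda\|^2\le C\alpha+o(\vartheta)$, so $\vartheta=O(N^{-2})$. The matrix $N\bar G^{1/2}\bar\Lambda\bar G^{1/2}$ is positive semidefinite, and its square tends to $\kappa\lambda_*^{-2}\bar G^{1/2}\bar H\bar G^{1/2}$. Therefore $N\bar\Lambda$ tends to a matrix $\Lambda_1\succ0$ that commutes with $U$, and $\bar G\Lambda_1=\Omega$.

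\emph{Step 2: powers of the closed-loop matrix.} We have $F_\lambda=F+O(1/N)$. The two spectral subspaces of $F_\lambda$ are thus graphs of $O(1/N)$ maps over those of $F$. A change of basis that differs from $I$ by off-diagonal blocks of size $O(1/N)$ turns $F_\lambda$ into $\diag(F'_-,F'_\circ)$. The powers of $F'_-$ decay exponentially, uniformly for large $N$. By \eqref{eq:perturb},
\[
F'_\circ=\big(I-N^{-1}G_\circ\Lambda_1+o(1/N)\big)U .
\]
The matrices $\Psi_j:=U^{-j}(F'_\circ)^j$ therefore satisfy
\[
\Psi_{j+1}=\big(I-N^{-1}U^{-j-1}G_\circ U^{j+1}\Lambda_1+o(1/N)\big)\Psi_j .
\]
For $j\le N$ they are bounded and have increments $O(1/N)$. Summation by parts gives $\Psi_j=I-N^{-1}\Omega\sum_{i<j}\Psi_i+o(1)$. By Gronwall's inequality,
\begin{equation}\label{eq:powers}
(F'_\circ)^j=U^je^{-(j/N)\Omega}+o(1)\qquad\text{uniformly in }0\le j\le N .
\end{equation}

\emph{Step 3: the limit.} Work in the new basis. By \eqref{eq:Delta}, $\Gamma_j^\lambda\succeq cI$ uniformly. All blocks of $\Gamma_j^\lambda$ except the last diagonal one are uniformly bounded. By \eqref{eq:powers} and summation by parts,
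\[
(\Gamma_j^\lambda)_\circ=N\,\mathsf G_{-\Omega}(j/N)+o(1)\,j+O(1),
\]
where $o(1)\to0$ as $N\to\infty$, uniformly in $j\le N$. This is \eqref{eq:scaled}, with $-\Omega$ in place of $J$ and with error $o(1)$. It also shows that $(\Gamma_j^\lambda)_\circ\succeq cjI$ for large $N$ and $j_0\le j\le N$, with $j_0$ fixed. The proof of \eqref{eq:tail} therefore applies uniformly in $N$.

Steps~1 and~2 of Appendix~\ref{app:bridge} use these two estimates, the formula for the powers, and the facts that $E_j^\lambda\succeq E$ and $\Cov\varepsilon_s\to D$ for $s\le\tau_0N$. All of them hold here, with \eqref{eq:powers} in place of \eqref{eq:dilation}. The factor $e^{J/N}$ in \eqref{eq:drift} becomes $U^{-t-1}F'_\circ U^t$, which is still $I+O(1/N)$. Those steps give convergence to $Y_{-\Omega}$ and convergence of the covariances.

Undoing the change of basis alters $Y^N$ by $O(N^{-3/2})\max_t\|\xi_t\|$. This tends to zero in $L^2$, since $\sum_t\mathbb E\|\xi_t\|^2=O(N^2)$. Finally, $\Omega\bar G=\bar G\Omega^\top$ gives $e^{\tau\Omega}\mathsf G_{-\Omega}(\tau)=\Omega^{-1}\sinh(\tau\Omega)\bar G$, which proves \eqref{eq:sinh}.
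\end{proof}

\subsection{Proof of Theorem~\ref{thm:saturated}}\label{app:saturated}

\begin{proof}
Since $F$ is Schur, $\Gamma_j$ converges, and $\Gamma_\infty\succ0$ by \eqref{eq:Delta}. Lemma~\ref{lem:exact} thus gives
\begin{equation}\label{eq:comparable}
c\,(F^j)^\top F^j\preceq\Delta_j\preceq C\,(F^j)^\top F^j,\qquad
\Phi_N(t,s)=\big(I+O(\|F^{N-t}\|^2)\big)F^{t-s}.
\end{equation}

\emph{Step 1: existence of $\varrho$.} Put
\[
\mathsf C_j:=\begin{bmatrix}I&0\\0&F\end{bmatrix}^j\begin{bmatrix}E^{1/2}\\ \Xi\end{bmatrix}.
\]
By \eqref{eq:comparable}, $E_j=E+\Xi^\top\Delta_j\Xi$ lies between two fixed positive multiples of $\mathsf C_j^\top\mathsf C_j$. In particular, $\mathsf C_j$ has rank $k$. Its smallest singular value is the ratio $\|\wedge^k\mathsf C_j\|/\|\wedge^{k-1}\mathsf C_j\|$ of norms of exterior powers. Each exterior power is the $j$th power of a fixed invertible matrix, applied to a fixed nonzero matrix. By the Jordan form, the $j$th root of its norm has a positive limit.

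Hence $\varrho$ exists and is positive. Testing $E_j$ on $\ker E$ gives $\mu_j\le C\|F^j\|^2$, so $\varrho<1$. It follows that $\mu_j=\varrho^{2j}e^{o(N)}$, uniformly in $j\le N$.

\emph{Step 2: the exponent.} Let $t=\lfloor\tau N\rfloor$. By \eqref{eq:fluct}, \eqref{eq:comparable} and $\Sigma\succ0$, the trace of $X_t^*$ is comparable, up to a bounded term, to
\begin{equation}\label{eq:sum}
\sum_{s=1}^t\|F^{t-s}\Xi E_{N-s}^{-1}\|^2 .
\end{equation}

For the upper bound, let $i\le j\le N$ and $y=\Xi E_j^{-1}z$ with $\|z\|=1$. Then
\[
\|y\|\le C/\mu_j,\qquad \|F^jy\|^2\le Cy^\top\Delta_jy\le Cz^\top E_j^{-1}z\le C/\mu_j .
\]
Split $y=y'+y''$ along the spectral subspaces of $F$ for moduli at most $\varrho$ and greater than $\varrho$. Then
\[
\|F^iy'\|\le e^{o(N)}\varrho^{i}\|y\|,\qquad \|F^iy''\|\le C\varrho^{i-j}\|F^jy\| .
\]
Both are at most $e^{o(N)}\varrho^{i-2j}$. Take $i=t-s$ and $j=N-s$. Every term of \eqref{eq:sum} is then at most $e^{o(N)}\varrho^{2t-4N}$.

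For the lower bound, keep only the term $s=1$. Let $z$ be a unit eigenvector of $E_{N-1}$ for $\mu_{N-1}$. Since $E\preceq E_{N-1}$,
\[
C\|F^{t-1}\Xi z\|^2\ge z^\top(E_{t-1}-E)z\ge\mu_{t-1}-\mu_{N-1}=\varrho^{2t}e^{o(N)} .
\]
Multiplying by $\mu_{N-1}^{-2}$ gives the matching bound $\varrho^{2t-4N}e^{o(N)}$.

\emph{Step 3: the pathwise limit.} Under the additional hypotheses, $\|\Delta_j\|=O(\beta^{2j})$. Perturbation of the simple zero eigenvalue of $E$ gives
\[
\mu_j=v^\top\Xi^\top\Delta_j\Xi v+O(\beta^{4j})\sim\beta^{2j}\,b^\top\Gamma_\infty^{-1}b .
\]
The corresponding spectral projection tends to $vv^\top$, and the other eigenvalues of $E_j$ stay away from zero. Hence $\varrho=|\beta|$ and $\beta^{2j}E_j^{-1}\to vv^\top/(b^\top\Gamma_\infty^{-1}b)$. By \eqref{eq:comparable},
\[
\beta^{2N-t}\xi_t=\lambda_*\sum_{s=1}^t\beta^s\,(I+o(1))\,\big[\beta^{s-t}F^{t-s}\big]\,\Xi\,\big[\beta^{2(N-s)}E_{N-s}^{-1}\big]\zeta_s+O(\beta^{2N})\xi_0 .
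\]
The two brackets and the $\zeta_s$ are uniformly bounded, and the brackets converge for each fixed $s$. Dominated convergence gives \eqref{eq:series}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

\begin{proof}
\emph{Step 1: the two value functions.} Write $e=x-m^e$, and define
\[
V^e(x):=e^\top Pe+2(p^e)^\top e,\qquad w^e(x):=d+\lambda^{-1}\Xi^\top(p^e+PFe).
\]
The input $u^e(x)$ in \eqref{eq:static-feedback} and the disturbance $w^e(x)$ move $x$ to $m^e+Fe$. Consider the quadratic function
\[
x^\top Qx+u^\top Ru-\lambda\|w-d\|^2+V^e(Ax+Bu+\Xi w)-V^e(x).
\]
By \eqref{eq:ARE} and the static equations, its gradient vanishes at $(x,u^e(x),w^e(x))$ for every $x$. It is therefore a constant plus a quadratic form in $\widetilde u=u-u^e(x)$ and $\widetilde w=w-w^e(x)$. For $\widetilde u=0$ this form is $-\widetilde w^\top E\widetilde w$. The next deviation from $m^e$ is $Fe+B\widetilde u+\Xi\widetilde w$.

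Let $a:=\Delta_0^{-1}(Q_fm^e-p^e)$. Up to a constant, the terminal cost is $V^e(x)-(e-a)^\top\Delta_0(e-a)$. By \eqref{eq:one-step} and induction, the optimal value with $j$ stages left is
\begin{equation}\label{eq:value}
V^e(x)-(e-F^{-j}a)^\top\Delta_j(e-F^{-j}a)+\lambda^2\sum_{i<j}\tr(E_i^{-1}\Sigma)+c_0+c_1j ,
\end{equation}
where $c_0$ and $c_1$ are fixed real numbers. Indeed, eliminating $(\widetilde u,\widetilde w)$ leaves a quadratic form in $Fe-F^{-j}a$, and the Riccati recursion identifies its matrix.

The same induction gives the worst-case value of $\pi^{(q)}$. It is \eqref{eq:value} with $\Delta_j$ and $E_j$ replaced by $\widehat\Delta_j$ and $\widehat E_j:=E+\Xi^\top\widehat\Delta_j\Xi$. Here $\widehat\Delta_j=\Delta_j$ for $j\le q$. For $j\ge q$, as long as $\widehat E_j\succ0$,
\begin{equation}\label{eq:hat}
y^\top\widehat\Delta_{j+1}y=\min_{\widetilde w}\big\{\widetilde w^\top E\widetilde w+(Fy+\Xi\widetilde w)^\top\widehat\Delta_j(Fy+\Xi\widetilde w)\big\}.
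\end{equation}
In particular, $\widehat\Delta_j\succeq0$.

\emph{Step 2: the saturated case.} Take $v\ne0$ with $Ev=0$. If $j\ge q$ and $\widehat E_j\succ0$, then $\Xi v\notin\ker\widehat\Delta_j$. By \eqref{eq:hat},
\[
F\ker\widehat\Delta_{j+1}\supseteq\ker\widehat\Delta_j+\R\,\Xi v .
\]
So the dimension of the kernel increases at every such step. There is therefore a first $j\le q+n$ for which $\widehat E_j$ is singular. If $N-q>n$, this matrix governs stage $N-j-1\ge0$.

Let the adversary use $\nu_t$ before that stage, the displacement in \eqref{eq:gain} at that stage, and its maximizing policy afterwards. The cost tends to $+\infty$ as $\theta\to\infty$.

\emph{Step 3: the resonant case.} Now $E\succ0$, and \eqref{eq:hat} reads $F\widehat\Delta_{j+1}^{-1}F^\top=\widehat\Delta_j^{-1}+G+L$. Hence, for $j\ge q$,
\[
\widehat\Delta_j=(F^j)^\top\widehat\Gamma_j^{-1}F^j,\qquad
\widehat\Gamma_j:=\Gamma_j+\sum_{i=q}^{j-1}F^iL(F^i)^\top\succeq\Gamma_j .
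\]
Let $z_N:=F^N(x_0-m^e)-a$. By \eqref{eq:value}, the gap is exactly
\begin{equation}\label{eq:exact-gap}
\mathbb E\big[z_N^\top(\Gamma_N^{-1}-\widehat\Gamma_N^{-1})z_N\big]+\lambda^2\sum_{j=q}^{N-1}\tr\big[(\widehat E_j^{-1}-E_j^{-1})\Sigma\big].
\end{equation}

The block formula \eqref{eq:block} holds for $\widehat\Gamma_j$, uniformly in $q\le j$, with $j\bar G+(j-q)\bar L$ in place of $j\bar G$. The stable blocks of $\Gamma_N$ and $\widehat\Gamma_N$ differ by $O(\|F_-^q\|^2)$, and $z_N$ is bounded in $L^2$. The first term of \eqref{eq:exact-gap} is thus $O(1/q)$.

The block formulas also give
\[
\Delta_j=\diag\big(0,(j\bar G)^{-1}\big)+O(j^{-2}),\qquad
\widehat\Delta_j=\diag\big(0,(j\bar G+(j-q)\bar L)^{-1}\big)+O(j^{-2}).
\]
Expand $E_j^{-1}$ and $\widehat E_j^{-1}$ around $E^{-1}$. The $j$th term of the sum in \eqref{eq:exact-gap}, including the factor $\lambda^2$, becomes
\[
\tr\big[D(\Delta_j-\widehat\Delta_j)\big]+O(j^{-2})
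=\tr\Big(\bar D\big[(j\bar G)^{-1}-(j\bar G+(j-q)\bar L)^{-1}\big]\Big)+O(j^{-2}).
\]
We may replace $D$ by $\bar D$ because the bracket commutes with $U$. As a function of real $j\ge q$, the main term has derivative $O(j^{-2})$. Replacing the sum by an integral therefore costs $O(1/q)$, and the substitution $j=qy$ gives \eqref{eq:gap}.

The integrand in \eqref{eq:gap} is $\chi/y+O(y^{-2})$, which gives the logarithmic form. Since $\bar D\succ0$ and $\bar L\succeq0$, we have $\chi>0$ exactly when $\bar L\ne0$. If $\range\Xi\subseteq\range B$, then Lemma~\ref{lem:exact} gives $L\succeq c\,\Xi E^{-1}\Xi^\top\succeq cG$, so $\bar L\succ0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KimYang}
K.~Kim and I.~Yang, ``Distributional robustness in minimax linear quadratic control with Wasserstein distance,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023. Statement numbers refer to arXiv:2102.12715.

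\bibitem{BasarBernhard}
T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach}, 2nd~ed. Birkh\"auser, 1995.

\bibitem{TrelatZuazua}
E.~Tr\'elat and E.~Zuazua, ``The turnpike property in finite-dimensional nonlinear optimal control,'' \emph{J. Differential Equations}, vol.~258, pp.~81--114, 2015.

\bibitem{WuJi}
Y.~Wu and Z.~Ji, ``Mean--covariance turnpikes in Wasserstein distributionally robust linear-quadratic control,'' arXiv:2608.26986, 2026.

\bibitem{Schiessl}
J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une, ``Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control,'' arXiv:2309.05422, 2023.

\bibitem{SunYong}
J.~Sun and J.~Yong, ``Long-time behavior of zero-sum linear-quadratic stochastic differential games,'' arXiv:2406.02089, 2024.

\bibitem{Trelat}
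E.~Tr\'elat, ``Linear turnpike theorem,'' \emph{Math. Control Signals Systems}, vol.~35, 2023.

\bibitem{Fliess}
M.~Fliess, C.~Lobry, and E.~Tr\'elat, ``A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems,'' arXiv:2604.05511, 2026.

\bibitem{Karuturi}
S.~Karuturi, ``Phase transitions in turnpike theory for mean-field games,'' arXiv:2605.20213, 2026.

\bibitem{ManniniRawlings}
D.~Mannini and J.~B. Rawlings, ``Disturbance attenuation regulator I-B: Signal bound convergence and steady-state,'' arXiv:2601.10868, 2026.

\bibitem{Callier}
F.~M. Callier, J.~Winkin, and J.~L. Willems, ``Convergence of the time-invariant Riccati differential equation and LQ-problem: Mechanisms of attraction,'' \emph{Int. J. Control}, vol.~59, 1994.

\bibitem{Engwerda}
J.~C. Engwerda, A.~C.~M. Ran, and A.~L. Rijkeboer, ``Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$,'' \emph{Linear Algebra Appl.}, vol.~186, pp.~255--275, 1993.

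\bibitem{deSouza}
C.~E. de~Souza, M.~R. Gevers, and G.~C. Goodwin, ``Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~9, 1986.

\bibitem{Chiang}
C.-Y. Chiang, H.-Y. Fan, and W.-W. Lin, ``A structured doubling algorithm for discrete-time algebraic Riccati equations with singular control weighting matrices,'' \emph{Taiwanese J. Math.}, vol.~14, no.~3A, pp.~933--954, 2010.

\bibitem{ChenGeorgiou}
Y.~Chen and T.~T. Georgiou, ``Stochastic bridges of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016. Statement numbers refer to arXiv:1407.3421.

\bibitem{Peres}
Y.~Peres, W.~Schlag, and B.~Solomyak, ``Sixty years of Bernoulli convolutions,'' in \emph{Fractal Geometry and Stochastics II}. Birkh\"auser, 2000, pp.~39--65.

\end{thebibliography}

\end{document}
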